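\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Uniform one-sided regularity of optimal controls and $C^{1,\alpha}$-regularity of optimal states for a class of regularized state-constrained parabolic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study semilinear parabolic control problems in dimension $N=2,3$ with a cost strongly convex in the control, a box constraint $a\le u\le b$ and the regularized state constraint $y+\epsilon u\le\psi$. We assume that $\psi$ lies strictly above the initial and boundary data, and that the control $u_\psi$ which generates $\psi$ is Lipschitz and larger than $a$. For measurable coefficients and without any separation condition, we prove that $\min(u,u_\psi)$, the corresponding truncation of the adjoint state and the multiplier of the lower control bound are H\"older continuous, uniformly as $\epsilon\to0$. A three-dimensional example shows that the level $u_\psi$ cannot be raised. For Lipschitz coefficients, smoother data and a separable cost, interior estimates of this type hold with parabolic exponent one. For Lipschitz coefficients and a smooth cost, we also prove that the time derivative of the optimal state is uniformly locally H\"older continuous wherever the upper control bound is inactive. If $N=3$, this last result needs a cost that is quadratic in the control. The estimates pass to $L^2$-local solutions of the problem with the pure state constraint.}

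\medskip
\noindent{\bf Key words.} Regularity of multipliers, regularity of optimal solutions, semilinear parabolic control, mixed pointwise constraints, state constraints, Lavrentiev regularization.

\noindent{\bf AMS Subject Classifications.} 49K20, 49N60, 35B65, 35K58

\section{Introduction}

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times[0,T]$. For $\epsilon\ge0$ we denote by $(P_\epsilon)$ the problem
\begin{align}
&J(y,u):=\int_Q L(x,t,y,u)\,dxdt\to\inf\label{P1}\\
&\text{s.t.}\notag\\
&y_t+Ay+f(y)=u\quad\text{in }Q,\label{P2}\\
&y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0\ \text{ in }\Omega,\label{P3}\\
&y+\epsilon u\le\psi\quad\text{a.e. in }Q,\label{P4}\\
&a\le u\le b\quad\text{a.e. in }Q.\label{P5}
\end{align}
Here $a<b$ are real numbers and $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$. For $\epsilon=0$, \eqref{P4} is a pure state constraint, whose multiplier is a measure \cite{Casas}. For $\epsilon>0$ it is the Lavrentiev regularization of that constraint \cite{MRT,NT}.

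Mixed constraints have better multipliers than pure state constraints. If their active sets are suitably separated from those of the control bounds, the multipliers are functions; see \cite{AR,CT,RT}. For constraints $g(x,t,y)+\epsilon u\le0$, Khanh and Kien \cite{KK1} obtained H\"older continuity of multipliers and optimal solutions from separation conditions and the positive geometric density of $\partial\Omega$; see also \cite{KK2}. These results concern a fixed $\epsilon$. The estimates involve negative powers of $\epsilon$, and the separation conditions are assumptions on the unknown solution. They therefore say nothing about the problem $(P_0)$ that is being approximated.

Much less is available for $\epsilon=0$. For ordinary differential equations, Hager \cite{Hager} proved Lipschitz continuity of optimal controls. For elliptic equations, Casas, Mateos and Vexler \cite{CMV} proved that the adjoint state is bounded, in line with the theory of the biharmonic obstacle problem \cite{CF,Frehse}. For parabolic equations, Christof and Vexler \cite{CV} obtained adjoint states in $L^\infty(0,T;L^2)\cap L^2(0,T;H_0^1)$ under a compatibility condition, and boundedness is left open in \cite{CMR}. For the state, maximal regularity gives $y_t\in L^p$ for finite $p$. We know of no published modulus of continuity for the control, the adjoint state or $y_t$ that is independent of $\epsilon$.

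This paper gives such estimates. They are expressed through the control
$$u_\psi:=\psi_t+A\psi+f(\psi)$$
which keeps the state on the bound. Our standing hypotheses $(H1)$--$(H4)$ concern only the data. The main ones are that $L$ is strongly convex in $u$, that $\psi$ lies strictly above the initial and boundary data, and that $u_\psi$ is Lipschitz with $u_\psi>a$. For all locally optimal solutions of $(P_\epsilon)$ with small $\epsilon>0$ we prove the following, with constants independent of $\epsilon$.
\begin{itemize}
\item For measurable $a_{ij}$, the function $\min(u,u_\psi)$, the corresponding truncation of the adjoint state and the multiplier of $u\ge a$ are H\"older continuous on $\overline Q$. The separation inequality between \eqref{P4} and the lower bound, which is assumed in \cite{KK1}, follows (Theorem \ref{T-holder}).
\item If $a_{ij}$ are Lipschitz, $u_\psi$ and $L_u$ are of class $C^2$ and $L_u$ does not depend on $y$, then the truncations at a level $u_\psi-O(\epsilon)$ are locally Lipschitz in $x$ and $\frac12$-H\"older in $t$ (Theorem \ref{T-lip}).
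\item If $a_{ij}$ are Lipschitz and $L_u$ is of class $C^1$, then $y_t$ is locally H\"older continuous in every open set where $u<b$. For $N=3$ we require that $L$ be quadratic in $u$ (Theorem \ref{T-state}).
\end{itemize}
Theorem \ref{T-pure} transfers these results to $L^2$-local solutions of $(P_0)$. Example \ref{Ex} shows that the truncation is necessary. In that example $u$ and $Ay$ are discontinuous, so the continuity of $y_t=u-Ay-f(y)$ comes from a cancellation that Schauder theory does not detect.

We start from the inequality $u\ge u_\psi-o(1)$ on the active set. Its elliptic counterpart underlies \cite{CF,CMV,Frehse}. It makes the adjoint state a supersolution that is a solution above a certain level, which is a two-phase structure. The use of a two-phase monotonicity formula to obtain uniform Lipschitz bounds is borrowed from singular perturbation problems in combustion \cite{Caf,CLW}. For measurable coefficients we use a product of two oscillations instead. The estimate of $y_t$ is proved by compactness. For $N=3$ it relies on a space-time version of a weighted inequality of Mayboroda and Maz'ya \cite{MM}.

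The sign hypothesis $f'\ge-g_y/\epsilon\ge0$ of \cite{KK1} can hold for all small $\epsilon$ only if $g_y$ degenerates. We treat $g=y-\psi$, which has the opposite sign and is the usual choice in Lavrentiev regularization. Our H\"older exponents are not explicit.

Section 2 contains auxiliary results on parabolic equations. Multipliers are constructed in Section 3. Sections 4 and 5 contain the uniform estimates, and Section 6 deals with $\epsilon=0$.

\section{Auxiliary results}

\subsection{Notation and the state equation}

We write $z=(x,t)$, $d(z,z')=\max(|x-x'|,|t-t'|^{1/2})$ and
$$Q_r(z)=B_r(x)\times(t-r^2,t+r^2),\qquad Q_r^-(z)=B_r(x)\times(t-r^2,t].$$
The centre is omitted if it is the origin. The spaces $C_d^{0,\alpha}$, $0<\alpha\le1$, are the H\"older spaces of the metric $d$, while the word Lipschitz refers to the Euclidean metric. As usual, $y\in W_p^{2,1}$ means that $y,\nabla y,D^2y,y_t\in L^p$, and
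$$W(0,T)=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega)).$$
We put
$$P=\partial_t+A,\qquad P^*=-\partial_t+A,\qquad [P,\eta]v=P(\eta v)-\eta Pv.$$
Further, $\mathbf a=(a_{ij})$, $s^\pm=\max(\pm s,0)$ and $\Gamma(x,t)=(4\pi t)^{-N/2}e^{-|x|^2/4t}$.

\medskip
\noindent$(H1)$ The matrix $\mathbf a$ is symmetric, bounded, measurable and uniformly elliptic. The boundary has positive geometric density: $|B_R(x)\setminus\Omega|\ge\alpha^*|B_R(x)|$ for some $\alpha^*,R_0>0$, all $x\in\partial\Omega$ and all $R\le R_0$.

\noindent$(H2)$ $f\in C^1(\R)$ and $f'\ge0$. The function $y_0$ is H\"older continuous on $\overline\Omega$ and vanishes on $\partial\Omega$.

\medskip
Some results need the stronger hypothesis

\noindent$(H1')$ $(H1)$ holds and $\mathbf a$ is Lipschitz.

\medskip
We extend $\mathbf a$ to $\R^N$ with the same properties. We freely use the maximum principles and the H\"older estimates of \cite[Chapter III]{LSU} and, under $(H1')$, the interior $W^{2,1}_p$-estimates of \cite[Chapter IV]{LSU}. For $u\in L^\infty(Q)$, \eqref{P2}--\eqref{P3} has a unique weak solution $y\in W(0,T)\cap C(\overline Q)$, and $u\mapsto y$ is of class $C^1$ from $L^\infty(Q)$ to $C(\overline Q)$. For some $\beta\in(0,1)$,
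\begin{equation}\label{yhold}
\|y\|_{C_d^{0,\beta}(\overline Q)}\le C\qquad\text{whenever }|u|\le|a|+|b|.
\end{equation}
We also use Kato's inequality $P\max(\phi,l)\le\mathbf 1_{\{\phi>l\}}P\phi$, valid for constant $l$ and weak solutions $\phi$ with bounded $P\phi$.

\subsection{Truncations of supersolutions}

\begin{lemma}\label{L-holder}
Assume $(H1)$. Let $K>0$, $k_0\in\R$ and $0<r_1\le r_0\le1$. Let $\phi$ be a continuous weak solution of $P\phi=g\in L^\infty$ in $Q_{r_0}^-$ with $|\phi|\le K$ and $g\ge-K$. Suppose that for each $r\in[r_1,r_0]$,
$$g\le K\quad\text{a.e. in }Q_r^-\cap\{\phi>k_0+Kr^\beta\}.$$
Then $\osc_{Q_r^-}\max(\phi,k_0)\le Cr^\alpha$ for $r\in[r_1,r_0]$, where $\alpha>0$ and $C$ depend only on $K,\beta,r_0,N$ and the ellipticity constants.
\end{lemma}

\begin{proof}
Let $D_r=B_{r/2}\times(-3r^2/4,-r^2/2)$. The weak Harnack inequality \cite{Tru} gives $c_0\in(0,1)$ with the following property. If $\xi\ge0$ and $P\xi\ge-K$ in $Q_r^-$, and $\xi\ge\lambda$ on at least half of $D_r$, then
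\begin{equation}\label{harnack}
\xi\ge c_0\lambda-Kr^2\quad\text{in }Q^-_{r/4}.
\end{equation}
Put $\omega(r)=\osc_{Q_r^-}\max(\phi,k_0)$ and $\Theta(r)=\osc_{Q_r^-}\phi$. Both are nondecreasing, and $\omega\le\Theta\le2K$.

Suppose that $r\ge r_1$ and $\omega(r)\ge8Kr^\beta/c_0$. Let $M=\sup_{Q_r^-}\phi$, $m=\inf_{Q_r^-}\phi$ and $l=M-\omega(r)/2$. Then $l\ge k_0+Kr^\beta$ and $l-m\ge\Theta(r)/2$.

If $\phi\le l$ on at least half of $D_r$, we apply \eqref{harnack} to $\xi=M-\max(\phi,l)$, which is allowed by Kato's inequality. This gives $\omega(r/4)\le(1-c_0/4)\omega(r)$. Otherwise we apply \eqref{harnack} to $\xi=\phi-m$ and get $\Theta(r/4)\le(1-c_0/4)\Theta(r)$.

Hence, whatever the size of $\omega(r)$,
$$(\omega\Theta)(r/4)\le\max\big\{(1-c_0/4)(\omega\Theta)(r),\,Cr^\beta\big\},\qquad r_1\le r\le r_0.$$
Iteration yields $\omega(r)^2\le(\omega\Theta)(r)\le Cr^{2\alpha}$.
\end{proof}

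For Lipschitz coefficients we use the following case of the localized almost monotonicity formula of Matevosyan and Petrosyan \cite{MP}. Assume $(H1')$ and $\mathbf a(0)=I$. Let $h_1,h_2$ be continuous in $Q_1^-$ with $0\le h_i\le K$, $Ph_i\le K$ and $h_1h_2=0$. Fix $\zeta\in C_c^\infty(B_{3/4})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/2}$. Then
\begin{equation}\label{acf}
\prod_{i=1}^2\int_{-r^2}^0\int_{\R^N}|\nabla(\zeta h_i)|^2\,\Gamma(x,-t)\,dxdt\le Cr^4,\qquad 0<r\le r_*.
\end{equation}
Here $r_*\le1$ and $C$ depend only on $K,\zeta,N$ and the ellipticity and Lipschitz constants of $\mathbf a$.

\begin{lemma}\label{L-lip}
Assume $(H1')$ and let $O'\Subset O\subset\R^{N+1}$ be open. Let $h\in W^{2,1}_{p,\rm loc}(O)$ for all $p<\infty$, with $|h|\le K$ and $Ph\ge-K$ in $O$, and $Ph\le K$ a.e. in $\{h>0\}$. Then $\|h^+\|_{C_d^{0,1}(O')}\le C(K,A,O,O')$.
\end{lemma}

\begin{proof}
Take a point near $O'$ at which $h\le0$. After an affine change of $x$ and $t$, we may assume that it is the origin, that $\mathbf a(0)=I$ and that $\overline Q_1\subset O$. Kato's inequality gives $Ph^\pm\le K$.

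\medskip\noindent{\bf Step 1.} Estimate of Gaussian means.

For $t<0$ let $G=\Gamma(\cdot,-t)$ and
$$m_\pm(t)=\int\zeta h^\pm G\,dx,\qquad E_\pm(t)=\int|\nabla(\zeta h^\pm)|^2G\,dx.$$
Since $h^+h^-=0$, the covariance of $\zeta h^+$ and $\zeta h^-$ with respect to $G\,dx$ is $-m_+m_-$. The Gaussian Poincar\'e inequality therefore gives $m_+m_-\le2|t|(E_+E_-)^{1/2}$.

Since $|\mathbf a(x)-I|\le C|x|$ and $\nabla\mathbf a$ is bounded, $\int|P^*(\zeta G)|\,dx\le C|t|^{-1/2}$. Thus
$$(m_+-m_-)'=\int\zeta G\,Ph\,dx-\int h\,P^*(\zeta G)\,dx\ge-C|t|^{-1/2}.$$
As $h(0)\le0$, it follows that $m_+\le m_-+C|t|^{1/2}$, and so $m_+^2\le2m_+m_-+C|t|$. By \eqref{acf},
\begin{equation}\label{mplus}
\int_{-r^2}^0m_+^2\,dt\le Cr^4,\qquad r\le r_*.
\end{equation}

\noindent{\bf Step 2.} Linear growth.

The number $S=\sup_{0<r\le1}r^{-1}\sup_{Q_r^-}h^+$ is finite, because $h\in C_d^{0,1}(\overline Q_1)$. Let $M\ge2$ and $r\le r_*/(4M)$. By \eqref{mplus}, the mean of $h^+$ over $B_{2Mr}\times(-4r^2,-r^2)$ is at most $C_Mr$. The local maximum principle gives $h^+(\cdot,-r^2)\le C_Mr$ on $B_{Mr}$, with a new $C_M$.

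On the lateral boundary of $B_{Mr}\times(-r^2,0]$ we have $h^+\le SMr$. Comparison in this cylinder yields
$$h^+\le C_Mr+K(t+r^2)+\frac S{Mr}\big(|x|^2+C(t+r^2)\big),$$
where $C$ is independent of $M$. For $r>r_*/(4M)$ we simply use $h^+\le K$. Therefore $S\le C_M'+(1+C)S/M$, and a large $M$ gives a bound for $S$.

For large $C'$, the function $\varrho=(|x|^2+C't)^{1/2}$ satisfies $P\varrho\ge1$ in $B_1\times(0,1)$. Hence $h^+\le\max(S,K)\varrho$ there. Altogether, $h^+(z)\le Cd(z,0)$ in $Q_1$.

\medskip\noindent{\bf Step 3.} Conclusion.

Let $\rho(z)=\min\big(d(z,\{h\le0\}),\rho_*\big)$ with a small fixed $\rho_*$. If $z\in O'$ and $\rho=\rho(z)>0$, then $0\le h\le C\rho$ and $|Ph|\le K$ in $Q_\rho(z)$. Interior estimates give $|h(z)-h(z')|\le Cd(z,z')$ for $d(z,z')<\rho/2$. For all other pairs in $O'$,
$$h^+(z)+h^+(z')\le C(\rho(z)+\rho(z'))\le Cd(z,z').$$
The lemma follows.
\end{proof}

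\subsection{Energy inequalities}

In this subsection $(H1')$ holds and $\|\cdot\|$ is the $L^2$-norm. By a \emph{cutoff} we mean $\eta=\zeta^2$ with $\zeta\in C_c^\infty(Q_1)$ and $0\le\zeta\le1$. Let $v\in L^2(Q_1)\cap W^{2,1}_{2,\rm loc}(Q_1)$. Multiplying $Pv$ by $\eta v$ gives
$$\|\zeta\nabla v\|^2\le C(\|\eta Pv\|+\|v\|)\|v\|.$$
Moreover, $|[P,\eta]v|\le C(|v|+\zeta|\nabla v|)$ and $|[P,\eta^2]v|\le C\eta(|v|+\zeta|\nabla v|)$. Hence, for all $\lambda>0$ and $\chi\in L^2_{\rm loc}(Q_1)$,
\begin{align}
\|\eta v\|_{W_2^{2,1}}&\le C_\eta(\|\eta Pv\|+\|v\|),\label{cut1}\\
\Big|\int\chi[P,\eta^2]v\Big|&\le\lambda\big(\|\eta\chi\|^2+\|\eta Pv\|^2\big)+C_{\eta,\lambda}\|v\|^2.\label{cut2}
\end{align}

\begin{lemma}\label{L-res}
Let $\epsilon>0$, and let $\xi,h_0,h_1,h_2\in L^2(\R^{N+1})$ satisfy
$$\xi+\epsilon P^*\xi=h_0+\sqrt\epsilon\dv h_1+\epsilon\,\partial_th_2$$
in distributions. Then $\|\xi\|\le\|h_0\|+C\|h_1\|+\|h_2\|$, where $C$ depends only on the ellipticity constant.
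\end{lemma}

\begin{proof}
Let $\vartheta\in W_2^{2,1}(\R^{N+1})$ solve $\vartheta+\epsilon P\vartheta=\xi$. Since $A$ is self-adjoint and independent of $t$,
$$\|\xi\|^2=\|\vartheta+\epsilon A\vartheta\|^2+\epsilon^2\|\vartheta_t\|^2.$$
Thus $\|\vartheta\|\le\|\xi\|$, $\epsilon\|\vartheta_t\|\le\|\xi\|$ and $\sqrt\epsilon\|\nabla\vartheta\|\le C\|\xi\|$. It remains to test the equation with $\vartheta$.
\end{proof}

The next lemma is the space-time version of the inequality $\int\Delta v\,\Delta(v/|x|)\,dx\ge0$ in $\R^3$ from \cite{MM}. We write $P_0=\partial_t-\Delta$.

\begin{lemma}\label{L-weight}
Let $N=3$, $s>0$ and $\Phi_s(x,t)=\int_{|t|+s}^\infty\Gamma(x,\tau)\,d\tau$. Every compactly supported $v\in W_2^{2,1}(\R^4)$ satisfies
$$\int P_0v\,P_0(\Phi_sv)\ge\int\big(\Phi_sv_t^2+2\Gamma(x,|t|+s)|\nabla v|^2\big)+\int_{\R^3}v(x,0)^2\,\Gamma(x,s)\,dx.$$
\end{lemma}

\begin{proof}
We may take $v$ smooth. Write $\Phi=\Phi_s$. The left side equals $\int v_t(\Phi v)_t+\int\Delta v\,\Delta(\Phi v)$. We have $\Delta\Phi=-\Gamma(x,|t|+s)$, and $\Phi_{tt}=\Delta^2\Phi$ for $t\ne0$. Integration by parts gives
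\begin{align*}
\int v_t(\Phi v)_t&=\int\Big(\Phi v_t^2-\frac12v^2\Delta^2\Phi\Big)+\int_{\R^3}v(x,0)^2\,\Gamma(x,s)\,dx,\\
\int\Delta v\,\Delta(\Phi v)&=\int\Big(\Phi(\Delta v)^2-2D^2\Phi(\nabla v,\nabla v)+\frac12v^2\Delta^2\Phi\Big)\\
&=\int\Big(\Phi\big(2|D^2v|^2-(\Delta v)^2\big)-2|\nabla v|^2\Delta\Phi+\frac12v^2\Delta^2\Phi\Big).
\end{align*}
The last line uses $(\Delta v)^2-|D^2v|^2=\sum_{i,j}D_iD_j(D_iv\,D_jv)-\Delta|\nabla v|^2$.

Now $\Phi(\cdot,t)=\Gamma(\cdot,|t|+s)*(4\pi|x|)^{-1}$. So it suffices to prove
\begin{equation}\label{pos}
\int_{\R^3}\frac{2|D^2v|^2-(\Delta v)^2}{|x|}\,dx\ge0\qquad\text{for }v\in C_c^\infty(\R^3).
\end{equation}
Let $H=D^2v$ and $n=x/|x|$. The rows of $\cof H$ are divergence free and $D^2|x|=(I-n\otimes n)/|x|$. Hence
$$\int\frac{\cof H:(I-n\otimes n)}{|x|}\,dx=0.$$
In an orthonormal basis with third vector $n$,
\begin{multline*}
2|H|^2-(\operatorname{tr}H)^2+2\cof H:(I-n\otimes n)\\
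=(H_{11}-H_{22})^2+4H_{12}^2+2H_{13}^2+2H_{23}^2+H_{33}^2.
\end{multline*}
This proves \eqref{pos}.
\end{proof}

Since $H^2\hookrightarrow C^0$ for $N\le3$, restriction to the axis $x=0$ is bounded from $W^{2,1}_2(Q_1)$ to $L^2(-1,1)$.

\begin{lemma}\label{L-limit}
Let $\mathbf a$ be constant and $v\in W^{2,1}_{2,\rm loc}(Q_1)$. If $N=3$, assume in addition that
\begin{equation}\label{sub}
\int Pv\,P(\Phi v)\le0\qquad\text{for all }0\le\Phi\in C_c^\infty(Q_1).
\end{equation}
Then the following hold.

\noindent$(i)$ In a neighbourhood of the origin, $v\in L^p$ for all $p<\infty$.

\noindent$(ii)$ If $\int_0^\tau v(0,t)\,dt\ge0$ for all small $\tau$ of either sign, then $|Q_\rho|^{-1}\int_{Q_\rho}v^2\to0$ as $\rho\to0$.
\end{lemma}

\begin{proof}
After a linear change of variables and a dilation, $P=P_0$. Put $v_\rho(x,t)=v(\rho x,\rho^2t)$. The hypothesis of $(ii)$ implies
\begin{equation}\label{sign}
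\int_{-1}^0v_\rho(0,t)\,dt\le0\le\int_0^1v_\rho(0,t)\,dt.
\end{equation}

Let $N=2$. Then $(i)$ and $\nabla v\in L^4_{\rm loc}$ follow from the parabolic Sobolev embedding. The integrals of $v_t^2$, $|D^2v|^2$ and $|\nabla v|^4$ are scale invariant. Therefore $v_\rho-c_\rho\to0$ in $W_2^{2,1}(Q_1)$ for suitable constants $c_\rho$. By \eqref{sign}, $c_\rho\to0$.

Let $N=3$. Take a cutoff $\eta$ equal to $1$ on $Q_{1/2}$, and let $\Phi=\Phi_s(\cdot-z_1)$ with $z_1\in Q_{1/4}$. By mollification, \eqref{sub} holds with the weight $\eta^2\Phi$. The integrands $P_0v\,P_0(\eta^2\Phi v)$ and $P_0(\eta v)P_0(\Phi\eta v)$ agree on $Q_{1/2}$. Outside $Q_{1/2}$, the functions $\Phi,\Phi_t,\nabla\Phi,D^2\Phi$ are bounded independently of $s$ and $z_1$. Thus
$$\int P_0(\eta v)\,P_0(\Phi\eta v)\le C.$$
We apply Lemma \ref{L-weight} and let $s\to0$. Its last term shows that $v$ is bounded on $Q_{1/4}$, which gives $(i)$. For $z_1=0$, Fatou's lemma gives
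$$\int_{Q_{1/4}}\big(\Phi_0v_t^2+\Gamma(x,|t|)|\nabla v|^2\big)<\infty.$$
This integral is scale invariant, and both weights are positive a.e. By \eqref{sub}, \eqref{cut1} and \eqref{cut2}, the functions $v_\rho$ are bounded in $W_2^{2,1}(Q_1)$ for small $\rho$. Every weak limit as $\rho\to0$ has vanishing first derivatives, and it is zero by \eqref{sign}. The compact embedding into $L^2(Q_1)$ gives $(ii)$.
\end{proof}

\section{Existence of regular multipliers}

We now state the hypotheses on the cost and on the bound.

\medskip
\noindent$(H3)$ $L$, $L_y$ and $L_u$ are continuous on $\overline Q\times\R^2$, and $L_u$ is Lipschitz on bounded sets. There is $\nu>0$ such that $L_u(z,y,u)-L_u(z,y,u')\ge\nu(u-u')$ for $u\ge u'$.

\noindent$(H4)$ $\psi\in L^2(0,T;H^1(\Omega))$ is H\"older continuous on $\overline Q$, $\psi>0$ on $\Sigma$ and $\psi(\cdot,0)>y_0$ on $\overline\Omega$. The distribution $u_\psi=P\psi+f(\psi)$ is a Lipschitz function, and $u_\psi>a$ on $\overline Q$.

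\begin{example}
For arbitrary measurable coefficients, a constant $\psi>\max y_0$ satisfies $(H4)$ as soon as $a<f(\psi)$. This is automatic if $f(0)=0$ and $a<0$.
\end{example}

From now on, constants are independent of $\epsilon$ and of the pair $(y,u)$ under consideration. We decrease $\beta$ so that $\psi\in C^{0,\beta}_d(\overline Q)$, and we decrease the threshold $\epsilon_0>0$ finitely many times. Put
$$w=\psi-y,\qquad\theta=w/\epsilon,\qquad k=-L_u(\cdot,y,u_\psi).$$
Then \eqref{P4} reads $u\le\theta$. By \eqref{yhold} and $(H4)$, there are $\delta_0,\rho_0>0$ such that
\begin{equation}\label{collar}
w(z)\ge\delta_0\quad\text{if }\ d\big(z,\Sigma\cup(\overline\Omega\times\{0\})\big)\le\rho_0.
\end{equation}
For small $\epsilon$, the constraint \eqref{P4} is inactive at these points.

\begin{lemma}\label{L-comp}
Assume $(H1)$, $(H2)$ and $(H4)$. Let $0<\epsilon\le\epsilon_0$, and let $(y,u)$ satisfy \eqref{P2}--\eqref{P4} with $|u|\le|a|+|b|$. Then
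\begin{equation}\label{theta}
\theta\ge u_\psi-C\sqrt\epsilon\ge a+3\delta_1\quad\text{on }\overline Q,\qquad\text{where }\ \delta_1:=\tfrac14\min(u_\psi-a).
\end{equation}
If $(H1')$ holds and $u_\psi\in C^2(\overline Q)$, then $\theta\ge u_\psi-C_0\epsilon$.
\end{lemma}

\begin{proof}
We have $Pw+c_fw=u_\psi-u$, where $0\le c_f\le C$ is a difference quotient of $f$. Since $u\le\theta$,
$$(1+\epsilon c_f+\epsilon P)\theta\ge u_\psi.$$
Extend $u_\psi$ to a bounded Lipschitz function on $\R^{N+1}$. Let $p$ be the heat kernel of $A$ and
$$\theta_0(x,t)=\int_0^\infty e^{-s}\int_{\R^N}p(\epsilon s,x,x')\,u_\psi(x',t-\epsilon s)\,dx'ds.$$
Then $(1+\epsilon P)\theta_0=u_\psi$. Since $p$ has mass one and satisfies a Gaussian upper bound \cite{Aronson}, we have $|\theta_0-u_\psi|\le C\sqrt\epsilon$.

For large $C_0$ we get $(1+\epsilon c_f+\epsilon P)(\theta_0-C_0\epsilon)\le u_\psi$. By \eqref{collar}, $\theta\ge\theta_0$ near the parabolic boundary. The comparison principle gives $\theta\ge\theta_0-C_0\epsilon$, which proves \eqref{theta}.

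Under the additional assumptions $Pu_\psi$ is bounded, and the same comparison works with $u_\psi$ in place of $\theta_0$.
\end{proof}

For $\epsilon>0$, local optimality is understood in the sense of $L^\infty(Q)$. The symbols $L_y[\cdot]$ and $L_u[\cdot]$ denote evaluation along $(y,u)$. Our adjoint state has the opposite sign to that in \cite{KK1}.

\begin{theorem}\label{T-mult}
Assume $(H1)$--$(H4)$. Let $0<\epsilon\le\epsilon_0$ and let $(y,u)$ be a locally optimal solution of $(P_\epsilon)$. Then there are $\varphi\in W(0,T)\cap C(\overline Q)$ and $e,\widehat e\in L^\infty(Q)$ which satisfy

\noindent$(i)$ (the adjoint equation) $\ P^*\varphi+f'(y)\varphi=L_y[\cdot]+e$, $\ \varphi(\cdot,T)=0$;

\noindent$(ii)$ (the stationarity condition) $\ L_u[\cdot]+\varphi+\epsilon e+\widehat e=0$;

\noindent$(iii)$ (the complementarity conditions) $\ e\ge0$, $\ e(\theta-u)=0$, $\ \widehat e\ge0$ where $u>a$, and $\widehat e\le0$ where $u<b$.

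\noindent All such multipliers satisfy
\begin{gather}
\epsilon e\le(k-\varphi+C\sqrt\epsilon)^+,\label{key}\\
\|\varphi\|_{L^\infty(Q)}+\|\nabla\varphi\|_{L^2(Q)}+\|e\|_{L^1(Q)}+\epsilon\|e\|_{L^\infty(Q)}\le C.\label{bounds}
\end{gather}
\end{theorem}

\begin{proof}
Regard $J$ and $G(u)=y+\epsilon u-\psi\in L^\infty(Q)$ as functions of $u$. For $h\le0$ the linearized state is nonpositive, so $G'(u)h\le\epsilon h$. By \eqref{theta},
$$G(u)+G'(u)(a-u)\le\epsilon(a-\theta)\le-3\epsilon\delta_1.$$
This is the linearized Slater condition. By \cite{ZK}, there is a nonnegative $e^*\in L^\infty(Q)^*$ with $\langle e^*,G(u)\rangle=0$ and
\begin{equation}\label{vi}
J'(u)(\tilde u-u)+\langle e^*,G'(u)(\tilde u-u)\rangle\ge0\qquad\text{whenever }a\le\tilde u\le b.
\end{equation}
Take $\tilde u=u+(a-u)\mathbf 1_E$ with $E$ measurable. Since $J'(u)$ is represented by a bounded function, $\epsilon\langle e^*,(u-a)\mathbf 1_E\rangle\le C|E|$. Complementarity allows us to replace $u$ by $\theta$ in this inequality. Hence $3\epsilon\delta_1\langle e^*,\mathbf 1_E\rangle\le C|E|$, and $e^*$ has a density $e\in L^\infty(Q)$. Define $\varphi$ by $(i)$ and $\widehat e$ by $(ii)$. Then \eqref{vi} gives $(iii)$.

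On $\{e>0\}$ we have $u=\theta>a$, so $\widehat e\ge0$ and
\begin{equation}\label{onactive}
\epsilon e\le-L_u(\cdot,y,\theta)-\varphi.
\end{equation}
Together with \eqref{theta} and $(H3)$, this gives \eqref{key}.

As $e\ge0$, the maximum principle gives $\varphi\ge-C$. By \eqref{key}, $e=0$ wherever $\varphi$ exceeds a fixed positive constant. Kato's inequality then gives $\varphi\le C$. Using \eqref{key} again, we get $\epsilon e\le C$.

Let $\xi\in H_0^1(\Omega)$ solve $A\xi=1$. This function is continuous and positive in $\Omega$, and $e$ vanishes near $\Sigma$ by \eqref{collar}. Testing $(i)$ with $\xi$ therefore bounds $\|e\|_{L^1}$. Testing with $\varphi$ then bounds $\|\nabla\varphi\|_{L^2}$.
\end{proof}

We record three consequences. First,
\begin{equation}\label{adj}
P^*\varphi=e+R,\qquad R:=L_y[\cdot]-f'(y)\varphi,\qquad|R|\le C.
\end{equation}
Second, define $q$ by $L_u(\cdot,y,q)=-\varphi$. By $(ii)$ and $(iii)$, $u$ is the projection of $q$ onto $[a,\min(b,\theta)]$:
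\begin{equation}\label{proj}
u=\min\{\max(a,q),\,b,\,\theta\}.
\end{equation}
In particular, $u$ is continuous. Third, $e=0$ on $\{u=a\}$ by \eqref{theta}, and so
\begin{equation}\label{ehat}
\widehat e^{\,-}=(\varphi+L_u(\cdot,y,a))^+.
\end{equation}

\section{Uniform H\"older continuity of truncated multipliers and controls}

\begin{theorem}\label{T-holder}
Assume $(H1)$--$(H4)$. There are positive numbers $\epsilon_0,\alpha,\gamma,C$ such that, for $0<\epsilon\le\epsilon_0$, every locally optimal solution of $(P_\epsilon)$ and its multipliers satisfy
\begin{equation}\label{mainH}
\|\min(u,u_\psi)\|_{C_d^{0,\alpha}(\overline Q)}+\|\max(\varphi,k)\|_{C_d^{0,\alpha}(\overline Q)}+\|\widehat e^{\,-}\|_{C_d^{0,\alpha}(\overline Q)}\le C.
\end{equation}
Moreover, the separation condition holds uniformly:
\begin{equation}\label{sep}
(a-u)+(y+\epsilon u-\psi)\le-\gamma\quad\text{on }\overline Q.
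\end{equation}
\end{theorem}

\begin{proof}
The exponent $\alpha$ may decrease during the proof. By \eqref{yhold}, $k$ is bounded in $C_d^{0,\beta}(\overline Q)$.

\medskip\noindent{\bf Step 1.} The adjoint state.

Extend $\varphi$, $e$ and $R$ by zero to $t>T$. Then \eqref{adj} holds in $\Omega\times(0,\infty)$. By \eqref{collar}, \eqref{bounds} and the boundary H\"older estimate, $\varphi$ is uniformly H\"older continuous within distance $\rho_0/2$ of $\Sigma$.

Let $z_0=(x_0,t_0)\in\overline Q$ with $d(z_0,\Sigma)\ge\rho_0/4$. Let $r_0=\min(1,\rho_0/4)$ and assume $\sqrt{\epsilon_0}\le r_0$. For $r\le r_0$, denote by $\omega(r)$ the oscillation of $\max(\varphi,k(z_0))$ on $B_r(x_0)\times[t_0,t_0+r^2)$.

If $r\ge\sqrt\epsilon$, then \eqref{key} shows that $e=0$ on the part of this cylinder where $\varphi>k(z_0)+Cr^\beta$. After time reversal, Lemma \ref{L-holder} gives $\omega(r)\le Cr^\alpha$ for $\sqrt\epsilon\le r\le r_0$.

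If $r<\sqrt\epsilon$, we use $|\varphi|+\epsilon|P^*\varphi|\le C$ and the interior H\"older estimate at scale $\sqrt\epsilon$. This gives
$$\omega(r)\le C\min\big\{\epsilon^{\alpha/2},(r/\sqrt\epsilon)^\alpha\big\}\le Cr^{\alpha/2}.$$
Two points at distance less than $r$ lie in the cylinder based at the earlier one. The estimate for $\max(\varphi,k)$ follows.

\medskip\noindent{\bf Step 2.} The control and the box multiplier.

Since $k+L_u(\cdot,y,a)<0$, we may replace $\varphi$ by $\max(\varphi,k)$ in \eqref{ehat}. This gives the estimate for $\widehat e^{\,-}$.

The function $q_1=\min(q,u_\psi)$ solves $L_u(\cdot,y,q_1)=-\max(\varphi,k)$. By $(H3)$, it is uniformly H\"older continuous. From \eqref{proj},
$$\min(u,u_\psi)=\min\big\{\max(a,q_1),\,b,\,u_\psi-(u_\psi-\theta)^+\big\}.$$
By \eqref{theta} and \eqref{yhold}, the values of $(u_\psi-\theta)^+$ at two points at distance $r$ differ by at most $C\min(\sqrt\epsilon,r^\beta/\epsilon)\le Cr^{\beta/3}$. This proves \eqref{mainH}.

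\medskip\noindent{\bf Step 3.} Separation.

Both terms in \eqref{sep} are nonpositive. It therefore suffices to bound $w(z_0)$ from below when $u(z_0)\le a+\delta_1$ and $z_0$ is not covered by \eqref{collar}.

By \eqref{mainH}, $u\le a+2\delta_1$ on a cylinder $Q_\rho^-(z_0)$ of fixed size. There the function $\xi=w+\epsilon|a|\ge0$ satisfies $P\xi+C\xi\ge u_\psi-u\ge2\delta_1$. The interior lower bound for the Green function of this cylinder \cite{Aronson} gives $\xi(z_0)\ge c>0$. For small $\epsilon$ this yields \eqref{sep}.
\end{proof}

\begin{theorem}\label{T-lip}
Assume $(H1')$ and $(H2)$--$(H4)$. Suppose that $u_\psi\in C^2(\overline Q)$, and that $L_u$ is independent of $y$ and belongs to $C^2(\overline Q\times\R)$. With $C_0$ from Lemma \ref{L-comp}, put $k_\epsilon=-L_u(\cdot,u_\psi-C_0\epsilon)$. Then for each $O'\Subset Q$ there is $C$ such that, for $0<\epsilon\le\epsilon_0$, every locally optimal solution of $(P_\epsilon)$ and its multipliers satisfy
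$$\|\min(u,u_\psi-C_0\epsilon)\|_{C_d^{0,1}(O')}+\|\max(\varphi,k_\epsilon)\|_{C_d^{0,1}(O')}+\|\widehat e^{\,-}\|_{C_d^{0,1}(O')}\le C.$$
\end{theorem}

\begin{proof}
The functions $k_\epsilon$ are bounded in $C^2(\overline Q)$. By \eqref{onactive} and Lemma \ref{L-comp}, $e=0$ where $h:=\varphi-k_\epsilon>0$. Thus \eqref{adj} gives $P^*h\ge-C$ in $Q$ and $P^*h\le C$ on $\{h>0\}$. After time reversal, Lemma \ref{L-lip} bounds $\max(\varphi,k_\epsilon)=k_\epsilon+h^+$.

As in Step 2 above, the bounds for $\widehat e^{\,-}$ and for $q_2=\min(q,u_\psi-C_0\epsilon)$ follow. Finally, $a<u_\psi-C_0\epsilon\le\theta$ and \eqref{proj} give $\min(u,u_\psi-C_0\epsilon)=\min\{\max(a,q_2),b\}$.
\end{proof}

\section{Uniform H\"older continuity of the time derivative of optimal states}

We need one more hypothesis.

\medskip
\noindent$(H5)$ $L_u\in C^1(\overline Q\times\R^2)$. If $N=3$, then $L_{uu}$ does not depend on $u$.

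\begin{theorem}\label{T-state}
Assume $(H1')$ and $(H2)$--$(H5)$, and let $O'\Subset O\subset Q$ be open. There are $\alpha>0$ and $C$ such that, for $0<\epsilon\le\epsilon_0$, every locally optimal solution of $(P_\epsilon)$ with $u<b$ in $O$ satisfies
$$\|y_t\|_{C_d^{0,\alpha}(O')}+\|\nabla y\|_{C_d^{0,\alpha}(O')}\le C.$$
\end{theorem}

The condition $u<b$ can be guaranteed by the data. Let $L=\frac12(y-y_d)^2+\frac\nu2u^2$, and let $y_a$ be the state of the constant control $a$. Then $\varphi\ge-T\|(y_d-y_a)^+\|_\infty$. By \eqref{proj}, $u<b$ in $Q$ whenever $\nu b>T\|(y_d-y_a)^+\|_\infty$.

\begin{proof}
We may assume $O\Subset Q$. The states are locally bounded in $W_p^{2,1}$ for all $p<\infty$, which gives the estimate for $\nabla y$. Differentiating the equation for $\psi$ shows that $\psi_t\in W^{2,1}_{p,\rm loc}(Q)$. So it remains to estimate $w_t$.

For fixed $\epsilon$, \eqref{proj} gives $u_t\in L^p_{\rm loc}$, and hence $w_t\in W^{2,1}_{p,\rm loc}$. These bounds are uniform if $\epsilon$ stays away from zero. We may therefore take $\epsilon$ as small as needed.

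Let $\Lambda=\{u=\theta\}$ be the active set of \eqref{P4}. By \eqref{theta} and \eqref{mainH}, there is a fixed $r_0\le1$ such that $u>a$ within distance $2r_0$ of $\Lambda$. We also require $Q_{4r_0}(z)\subset O$ for $z\in O'$. In Steps 1--4, $z_0=(x_0,t_0)$ is a point of $\Lambda$ with $d(z_0,O')\le r_0$. Then $\widehat e=0$ on $Q_{2r_0}(z_0)$. Define
$$X(r)^2=\frac1{|Q_r|}\int_{Q_r(z_0)}\big(w_t^2+r^4\varphi_t^2\big),\qquad r\le r_0.$$
Clearly,
\begin{equation}\label{triv}
X(\rho r)\le\rho^{-(N+2)/2}X(r),\qquad0<\rho\le1.
\end{equation}

\noindent{\bf Step 1.} The differentiated optimality system.

Evaluate the functions
$$v=w_t,\qquad\sigma=-r^2u_t,\qquad\chi=r^2\varphi_t,\qquad m=r^4e_t,\qquad c=L_{uu}[\cdot]$$
at $(x_0+rx,t_0+r^2t)$, and regard them as functions on $Q_1$. Note that $e_t$ exists because $\epsilon e=-L_u[\cdot]-\varphi$, and that $\nu\le c\le C$. Put $\tilde\epsilon=\epsilon/r^2$, and let $P$ now have the coefficients $\mathbf a(x_0+rx)$.

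Differentiating the state equation, \eqref{adj} and the stationarity condition, we obtain
\begin{equation}\label{sys}
Pv=\sigma+g_1,\qquad P^*\chi=m+\partial_tg_2,\qquad\chi+\tilde\epsilon m=c\sigma+g_3,
\end{equation}
where $|g_1|+|g_3|\le Cr^2(1+|v|)$ and $|g_2|=r^2|R|\le Cr^2$. At each point one of $e$ and $w-\epsilon u$ vanishes, and a time derivative vanishes a.e. on a level set. Hence
\begin{equation}\label{orth}
(v+\tilde\epsilon\sigma)\,m=0\quad\text{a.e.}
\end{equation}
Thus $mv=(\chi-c\sigma-g_3)\sigma$. Testing the second equation of \eqref{sys} with $\Phi v$, where $\Phi\in C_c^\infty(Q_1)$, gives
\begin{equation}\label{energy}
\int\Phi c\sigma^2=-\int\chi[P,\Phi]v-\int\Phi(\chi g_1+\sigma g_3)-\int g_2(\Phi v)_t.
\end{equation}
This identity does not contain $\tilde\epsilon$. Finally, $w\ge\epsilon a$ everywhere and $w(z_0)\le\epsilon b$. So
\begin{equation}\label{axis}
\int_0^\tau v(0,t)\,dt\ge-(b-a)\tilde\epsilon,\qquad-1<\tau<1.
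\end{equation}

\noindent{\bf Step 2.} Showing that $X(r_0/2)\le C$.

Take $r=r_0$, so that $\|v\|+\|g_i\|\le C$, and a cutoff $\eta$ equal to $1$ on $Q_{1/2}$. In the scaled variables,
$$(1+\tilde\epsilon P^*)(\eta\varphi)=-\eta L_u[\cdot]+\tilde\epsilon\big(\eta g_2+[P^*,\eta]\varphi\big).$$
We differentiate in $t$ and apply Lemma \ref{L-res} with $h_2=\eta g_2+[P^*,\eta]\varphi$. By \eqref{bounds}, this gives $\|\eta\chi\|\le C\|\eta\sigma\|+C$.

Now take $\Phi=\eta^2$ in \eqref{energy}, and use \eqref{cut1} and \eqref{cut2} with small $\lambda$. We get $\|\eta\sigma\|\le C$, and hence $\|\eta\chi\|\le C$.

\medskip\noindent{\bf Step 3.} Passing to a smaller scale.

We claim that for each $\kappa>0$ there is $\delta\in(0,r_0/4)$ with the following property. If
\begin{equation}\label{small}
r\le\delta,\qquad\epsilon\le\delta r^2,\qquad r^2\le\delta X(r),
\end{equation}
then
\begin{itemize}
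\item[(a)] $X(\rho r)\le\rho^{-\kappa}X(r)$ for some $\rho\in[\delta,\frac12]$;
\item[(b)] if also $\epsilon\le r^4$, then $X(\rho r)\le\frac12X(r)$ for some $\rho\in[\delta,\frac12]$.
\end{itemize}

Suppose that (a) or (b) fails along a sequence $\delta_n\to0$, with corresponding parameters $\epsilon_n$, solutions, points and radii $r_n$. Divide $v,\sigma,\chi,m,g_i$ by $X(r_n)$, and denote the results by $v_n,\sigma_n$ and so on. Then
$$\|v_n\|^2+\|\chi_n\|^2=|Q_1|,\qquad\|g_{i,n}\|\to0,\qquad\tilde\epsilon_n\to0.$$
By \eqref{energy}, \eqref{cut1} and \eqref{cut2}, the sequences $\sigma_n$ and $v_n$ are locally bounded in $L^2$ and in $W_2^{2,1}$, respectively. After passing to a subsequence, we have:
\begin{itemize}
\item the coefficients of $P_n$ converge in $W^{1,\infty}(B_1)$ to a constant matrix, which defines an operator $P$;
\item $v_n\rightharpoonup v$ in $W^{2,1}_{2,\rm loc}(Q_1)$, while $v_n$ and $\nabla v_n$ converge strongly in $L^2_{\rm loc}$;
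\item $\chi_n\rightharpoonup\chi$ in $L^2(Q_1)$, and $c_n\sigma_n^2$ converges vaguely to a measure $\mathfrak m$.
\end{itemize}
The commutators converge strongly, so \eqref{energy} gives
\begin{equation}\label{limE}
\int\Phi\,d\mathfrak m=-\int\chi[P,\Phi]v.
\end{equation}
Since $\sigma_n\rightharpoonup Pv$, we have $\nu\|\eta Pv\|^2\le\int\eta^2d\mathfrak m$ for each cutoff $\eta$.

Eliminating $m_n$ from \eqref{sys} yields
\begin{equation}\label{reschi}
(1+\tilde\epsilon_nP_n^*)\chi_n=c_n\sigma_n+g_{3,n}+\tilde\epsilon_n\partial_tg_{2,n}.
\end{equation}
We have $[P_n^*,\eta]\chi_n=-2\dv(\chi_n\mathbf a_n\nabla\eta)-\chi_nP_n\eta$. Lemma \ref{L-res}, applied to $\eta\chi_n$, therefore gives $\|\eta\chi_n\|\le\|\eta c_n\sigma_n\|+o(1)$. Thus
$$\|\eta\chi\|^2\le\limsup_n\|\eta\chi_n\|^2\le C\int\eta^2d\mathfrak m,$$
with $C$ independent of $\eta$.

Combining these inequalities with \eqref{limE} and \eqref{cut2}, we get $\int\eta^2d\mathfrak m\le C_\eta\|v\|^2$. We use this after scaling, with a cutoff supported in $Q_{2\rho}$ and equal to $1$ on $Q_\rho$. For each fixed $\rho<\frac12$, the result is
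\begin{equation}\label{limX}
\limsup_n\frac{X(\rho r_n)^2}{X(r_n)^2}\le\frac C{|Q_{2\rho}|}\int_{Q_{2\rho}}v^2,
\end{equation}
with $C$ independent of $\rho$.

If $N=3$, then $(H5)$ and \eqref{yhold} show that, along a subsequence, $c_n$ converges uniformly to a constant $c>0$. Passing to the limit in \eqref{reschi} gives $\chi=cPv$. Also $\mathfrak m\ge c(Pv)^2$. Hence \eqref{limE} implies \eqref{sub}, and Lemma \ref{L-limit} applies in both dimensions.

By part $(i)$ of that lemma and H\"older's inequality, the right side of \eqref{limX} is $o(\rho^{-2\kappa})$ as $\rho\to0$. This contradicts the failure of (a).

In case (b) we have $\tilde\epsilon_n\le r_n^2\le\delta_nX(r_n)$. So \eqref{axis} passes to the limit and gives the hypothesis of part $(ii)$. The right side of \eqref{limX} then tends to zero as $\rho\to0$, which is again a contradiction. The claim is proved.

\medskip\noindent{\bf Step 4.} Showing that
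\begin{equation}\label{decay}
X(r)\le Cr^\alpha\qquad\text{for }\sqrt\epsilon\le r\le r_0/2.
\end{equation}

First take $\delta$ for $\kappa=1$, and start with $r_1=\delta$. Suppose that $r_j\ge\epsilon^{1/4}$. If $r_j^2\le\delta X(r_j)$, we define $r_{j+1}=\rho r_j$ by (b). Otherwise we set $r_{j+1}=r_j/2$ and use \eqref{triv}. In both cases
$$\delta r_j\le r_{j+1}\le r_j/2,\qquad X(r_{j+1})\le\max\{X(r_j)/2,\,Cr_j^2\}.$$
Thus $X(r_j)\le C2^{-j}$ and $r_j\ge\delta^j$. With $\alpha_1=\log2/\log(1/\delta)<1$, we get from \eqref{triv} that
$$X(r)\le Cr^{\alpha_1},\qquad\epsilon^{1/4}\le r\le r_0/2.$$

Next take $\kappa=\alpha_1/2$ and the corresponding number $\delta'$. We may assume $\epsilon^{1/4}\le\delta'$. Start at $r=\epsilon^{1/4}$ and proceed in the same way with (a), as long as $\epsilon\le\delta'r^2$. In each step, either $r^\kappa X(r)$ does not increase, or its new value is at most $Cr^{2+\kappa}$. Hence, using \eqref{triv} again,
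$$r^\kappa X(r)\le C\epsilon^{(\alpha_1+\kappa)/4},\qquad\sqrt\epsilon\le r\le\epsilon^{1/4}.$$
In this range $X(r)\le C\epsilon^{\alpha_1/8}\le Cr^{\alpha_1/4}$, which proves \eqref{decay}.

\medskip\noindent{\bf Step 5.} The pointwise estimate.

We may assume $\sqrt\epsilon\le r_0/4$. For $z\in O'$ let
$$r=r(z)=\min\big\{r_0/4,\ \max\big(\sqrt\epsilon,d(z,\Lambda)\big)\big\}.$$
Introduce the scaled functions of Step 1 with centre $z$. The first two equations of \eqref{sys} remain valid. We have
\begin{equation}\label{start}
\|v\|_{L^2(Q_{1/2})}+\|\chi\|_{L^2(Q_{1/2})}\le Cr^\alpha.
\end{equation}
Indeed, if $d(z,\Lambda)\le r$, this follows from \eqref{decay} at a nearest point of $\Lambda$. Otherwise $r=r_0/4$ and $e=0$ on $Q_r(z)$, so it follows from \eqref{adj} and \eqref{bounds}.

We also have
\begin{equation}\label{point}
|\sigma|+|m|\le C(|v|+|\chi|+r^2)\quad\text{a.e. in }Q_1.
\end{equation}
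If $Q_r(z)$ does not meet $\Lambda$, then $m=0$ and $u=\min\{\max(a,q),b\}$, which gives \eqref{point}. If it does, then $\tilde\epsilon=1$ and all of \eqref{sys} and \eqref{orth} hold. At almost every point either $m=0$ or $\sigma=-v$, and the third equation of \eqref{sys} gives \eqref{point}.

Choose $\varphi_1$ with $P^*\varphi_1=g_2$ and $\|\varphi_1\|_{W^{2,1}_{10}(Q_{1/2})}\le Cr^2$. Then $P^*(\chi-\partial_t\varphi_1)=m$. By \eqref{start}, \eqref{point}, interior estimates and the embedding $W_2^{2,1}\hookrightarrow L^{10}$, the norms of $v$ and $\chi$ in $L^{10}(Q_{3/8})$ are at most $Cr^\alpha$. The first equation of \eqref{sys} now gives
$$\|v\|_{C_d^{0,1}(Q_{1/4})}\le C\|v\|_{W_{10}^{2,1}(Q_{1/4})}\le Cr^\alpha.$$

In particular, $|w_t(z)|\le Cr(z)^\alpha$, and $|w_t(z)-w_t(z')|\le Cd(z,z')^\alpha$ if $d(z,z')<r(z)/4$. For the other pairs in $O'$ we have $r(z')\le r(z)+d(z,z')\le5d(z,z')$. Hence $|w_t(z)|+|w_t(z')|\le Cd(z,z')^\alpha$, and the proof is complete.
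\end{proof}

We do not know whether the restriction on $L$ for $N=3$, or the condition $u<b$, can be removed from Theorem \ref{T-state}.

\section{The pure state constraint}

\begin{theorem}\label{T-pure}
Assume $(H1)$--$(H4)$. Let $(\bar y,\bar u)$ be a locally optimal solution of $(P_0)$ in the sense of $L^2(Q)$. Then there are $\varphi\in L^\infty(Q)\cap L^2(0,T;H_0^1(\Omega))$, $\widehat e\in L^\infty(Q)$ and a measure $\mu\ge0$ on $\overline Q$, supported in $\{\bar y=\psi\}$, with the following properties. Almost everywhere, $L_u[\cdot]+\varphi+\widehat e=0$ and $\widehat e$ lies in the normal cone to $[a,b]$ at $\bar u$. For all $\xi\in W(0,T)$ with $\xi(0)=0$ and $P\xi\in L^\infty(Q)$,
$$\int_Q\varphi\,\big(P\xi+f'(\bar y)\xi\big)=\int_QL_y[\cdot]\xi+\int_{\overline Q}\xi\,d\mu.$$
Moreover, with $k=-L_u(\cdot,\bar y,u_\psi)$, the following hold.

\noindent$(i)$ The functions $\min(\bar u,u_\psi)$, $\max(\varphi,k)$ and $\widehat e^{\,-}$ have H\"older continuous representatives on $\overline Q$, and $a-\bar u+\bar y-\psi\le-\gamma$ a.e. for some $\gamma>0$.

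\noindent$(ii)$ Under the hypotheses of Theorem \ref{T-lip}, these three functions belong to $C^{0,1}_{d,\rm loc}(Q)$.

\noindent$(iii)$ Under $(H1')$ and $(H5)$, $\bar y_t$ is locally H\"older continuous in each open set $O\subset Q$ with $\operatorname{ess\,sup}_O\bar u<b$.
\end{theorem}

\begin{proof}
{\bf Step 1.} Approximation of the solution.

Let $\tilde y_\epsilon$ solve the monotone equation
$$P\tilde y_\epsilon+f(\tilde y_\epsilon)=\tilde u_\epsilon:=\min\{\bar u,(\psi-\tilde y_\epsilon)/\epsilon\}$$
with the data \eqref{P3}. By comparison, $\bar y-\epsilon|b|\le\tilde y_\epsilon\le\bar y$. So $\min(a,0)\le\tilde u_\epsilon\le\bar u$, and Lemma \ref{L-comp} gives $\tilde u_\epsilon\ge a$. Thus $\tilde u_\epsilon$ is feasible for $(P_\epsilon)$. Since $\tilde y_\epsilon\to\bar y$, we have $\tilde u_\epsilon\rightharpoonup\bar u$. As $\tilde u_\epsilon\le\bar u$, the convergence is strong in $L^1(Q)$, and hence in $L^2(Q)$.

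Let $\bar u$ be optimal on the closed $L^2$-ball of radius $\varrho$ around it. Let $(y_\epsilon,u_\epsilon)$ minimize $J(y,u)+\|y-\bar y\|_{L^2}^2$ over the feasible pairs of $(P_\epsilon)$ with controls in this ball. Minimizers exist for small $\epsilon$, by \eqref{yhold} and convexity in $u$.

Every weak limit of $u_\epsilon$ lies in the ball and is feasible for $(P_0)$. Comparison with $\tilde u_\epsilon$ shows that this limit is $\bar u$ and that $J(y_\epsilon,u_\epsilon)\to J(\bar y,\bar u)$. Strong convexity then gives $u_\epsilon\to\bar u$ in $L^2(Q)$, and $y_\epsilon\to\bar y$ uniformly.

For small $\epsilon$, the pair $(y_\epsilon,u_\epsilon)$ is therefore locally optimal for $(P_\epsilon)$ with the integrand $L+(y-\bar y)^2$. This integrand satisfies $(H3)$ and has the same derivative $L_u$. So Sections 3--5 apply to it.

\medskip\noindent{\bf Step 2.} Passage to the limit.

By \eqref{bounds} and \eqref{adj}, $\varphi_\epsilon$ is bounded in $L^\infty\cap L^2(0,T;H_0^1)$, and $\partial_t\varphi_\epsilon$ is bounded in $L^2(0,T;H^{-1})+L^1(Q)$. By \cite{Simon}, a subsequence converges to some $\varphi$ in $L^2(Q)$ and a.e.

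Along a further subsequence, $u_\epsilon\to\bar u$ and $\epsilon e_\epsilon\to0$ a.e., and $e_\epsilon\to\mu$ weakly star as measures. Since $|\psi-y_\epsilon|\le C\epsilon$ on $\{e_\epsilon>0\}$, the measure $\mu$ is supported in $\{\bar y=\psi\}$. The optimality system follows. Theorems \ref{T-holder} and \ref{T-lip} give $(i)$ and $(ii)$.

For $(iii)$, let $k_b=-L_u(\cdot,\bar y,b)$. In $O$ we have $\widehat e\le0$, so $\varphi\ge k_b+4\delta$ a.e. for some $\delta>0$. Around a given point, take $Q_r(z)\Subset O$ on which $\osc k_b\le\delta$, and put $l=\inf_{Q_r(z)}k_b+4\delta$.

The functions $(l-\varphi_\epsilon)^+$ tend to zero in $L^2(Q_r(z))$ and satisfy $P^*(l-\varphi_\epsilon)^+\le C$. By the local maximum principle, they are at most $Cr^2+o(1)$ on $Q_{r/2}(z)$. For small $r$, and then small $\epsilon$, we get $\varphi_\epsilon>k_b+\delta$ there. By \eqref{proj}, $u_\epsilon<b$ on $Q_{r/2}(z)$. Theorem \ref{T-state} now gives $(iii)$.
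\end{proof}

The following example shows that the level $u_\psi$ is optimal.

\begin{example}\label{Ex}
Let $\Omega$ be the unit ball of $\R^3$, $T=4$, $A=-\Delta$, $f=0$ and $y_0=1-|x|^2$. Choose nonnegative $\rho,s\in C^\infty[0,4]$ with $\rho\le\frac12$, $\{\rho>0\}=(1,3)$ and $\{s=0\}=[1,3]$. Put
$$w=\frac{((|x|-\rho(t))^+)^3}{|x|}+s(t),\qquad\psi=(1-\rho(t))^3+s(t),$$
$$\bar y=\psi-w,\qquad\bar u=\psi'-w_t+\Delta w.$$
Then $(\bar y,\bar u)$ satisfies \eqref{P2}--\eqref{P3} and $\bar y\le\psi$. The function $w_{tt}$ is continuous, and
$$\Delta w=6(1-\rho/|x|)^+,\qquad\mu:=\Delta^2w=\frac6{\rho(t)}\,\mathcal H^2|_{\{|x|=\rho(t)\}}\,\mathbf 1_{(1,3)}(t)\,dt.$$
The measure $\mu$ is nonnegative and supported in $\{w=0\}$.

Let $u_d(t)$ be the value of $\bar u$ on $|x|=1$, and define
$$y_d=\bar y-\psi''+u_d'+w_{tt},\qquad L=\tfrac12(y-y_d)^2+\tfrac12(u-u_d)^2.$$
The function $\varphi=u_d-\bar u$ vanishes on $\Sigma$ and near $t=T$. Since $P^*P=-\partial_t^2+\Delta^2$, it satisfies $P^*\varphi=\bar y-y_d+\mu$.

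Choose $a$ below the ranges of $\bar u$ and of $u_\psi=\psi'$, and $b$ above the range of $\bar u$. Then $(H1')$, $(H2)$--$(H5)$ and the hypotheses of Theorem \ref{T-lip} hold. By strict convexity, $\bar u$ is the unique solution of $(P_0)$.

Now $\bar u=u_\psi$ on the open set $\{|x|<\rho(t)\}$, whose closure contains $(0,3)$. On the other hand, $\bar u=u_\psi+6-s'(t)$ for $t>3$, and $s'(3)=0$. Hence, for every $\delta>0$, $\min(\bar u,u_\psi+\delta)$ has no representative that is continuous at $(0,3)$. The same holds for $\Delta\bar y$, while $\bar y_t$ is continuous.

The solutions $u_\epsilon$ of $(P_\epsilon)$ converge to $\bar u$ in $L^2(Q)$, as in Step 1 of the proof of Theorem \ref{T-pure}. Consequently, the functions $\min(u_\epsilon,u_\psi+\delta)$ are not equicontinuous for any $\delta>0$. For $\delta=0$ they satisfy the uniform estimate \eqref{mainH}.
\end{example}

\end{document}
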